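\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{A Short Proof of the Lower Bound for\\ Private Optimization Without Constraint Violations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider differentially private optimization under $m$ linear constraints that have a sensitive right-hand side and must hold with probability 1. The main theorem of Mu\~noz Medina, Syed, Vassilvitskii, and Vitercik is a lower bound on the objective value that any such mechanism gives up. We prove this theorem in a few lines, with the same constant and for the same privacy parameters, by following the probability of one fixed half-space per constraint. The argument extends from diagonal constraint matrices to all nonzero matrices. Together with a sharper privacy analysis of the truncated Laplace mechanism, it reduces the gap between the upper and lower bounds from $O(\ln m)$ to a factor of 8.
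\end{abstract}

\section{Introduction}\label{sec:intro}
Differential privacy~\citep{DMNS06} limits how much one person's record can influence the result of a computation. This is hard to reconcile with constrained optimization when the constraints come from the data, because a single record can turn a feasible solution into an infeasible one.

For example, suppose a food bank plans deliveries to its local pantries. Each pantry must receive enough for all of its registered households, and the published plan should not reveal whether any particular household has registered. The natural remedy is to send every pantry a random surplus, which costs money.

\citet{MSVV21} formalized problems of this kind as maximizing a Lipschitz function $g(\vec{x})$ subject to $\A\vec{x} \leq \vec{b}(D)$, where only the vector $\vec{b}(D)$ depends on the private database $D$. They gave an algorithm that tightens each constraint at random. Their main result is a lower bound showing that no differentially private (DP) mechanism does much better. Its proof combines a decomposition of the feasible region into exponentially many boxes with an induction over a lattice of databases. This paper addresses the following question:

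\smallskip
\emph{Is there a direct way to see how much a private, always feasible solution must lose?}

\subsection{Results overview}
Let $\A \in \R^{m \times n}$, let $g$ be $L$-Lipschitz, and let $\Delta$ be the $\ell_1$-sensitivity of $\vec{b}(D)$. We call a mechanism $\vec{\mu}$ \emph{feasible} if, for every $D$, it satisfies $\A\vec{\mu}(D) \leq \vec{b}(D)$ with probability 1. Its \emph{loss} on $D$ is $\max\{g(\vec{x}) : \A\vec{x} \leq \vec{b}(D)\} - g(\vec{\mu}(D))$. The bounds involve a condition number $\alpha(\A)$, defined in Section~\ref{sec:multi}, and the quantity
\begin{equation}\label{eq:t}
t = \frac{1}{\epsilon}\ln\left(\frac{e^{\epsilon}-1}{2\delta}+1\right).
\end{equation}
For context, we begin with the upper bound (Theorem~\ref{thm:ub}). In the version of \citet{MSVV21}, the factor $\frac{1}{2\delta}$ inside the logarithm is $\frac{m}{\delta}$.

\begin{theorem}[Simplified upper bound]
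If some point is feasible for all databases, then there is a feasible $(\epsilon,\delta)$-DP mechanism whose loss never exceeds $2L \cdot \alpha(\A) \cdot \Delta t$.
\end{theorem}

Our main contribution is a short proof of their lower bound, which Theorem~\ref{thm:lb} states in full.

\begin{theorem}[Simplified lower bound]
Let $\A$ be diagonal with positive diagonal entries and let $g(\vec{x}) = \sum_i x_i$. For a suitable map $\vec{b}$ of sensitivity $\Delta$, every feasible $(\epsilon,\delta)$-DP mechanism with $\epsilon > 0$ and $0 < \delta \leq 1/2$ has expected loss at least $\frac{1}{4} \cdot \alpha(\A) \cdot \Delta t$ on every database.
\end{theorem}

\paragraph{Comparison with the original proof.}
We keep the intermediate goal of \citet{MSVV21}, which is that each constraint has slack at least $\lfloor t \rfloor\Delta$ with probability at least $1/2$. Their proof, the only earlier one we know of, has three technical stages, and we need none of them.
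\begin{enumerate}
\item They cut the feasible region into $2^m$ boxes, condition on each box, and regroup the resulting sum. We observe that the loss is a weighted sum of the $m$ slacks, so linearity of expectation suffices.
\item They bound the probability of a slab by induction on its width, simultaneously for all databases in a copy of $\mathbb{Z}^m$. Each step splits the slab and passes to a different one. We compare two databases on a single half-space, which never changes.
\item They sum the geometric series produced by the induction and check it against Equation~\eqref{eq:t}. We measure probabilities on a scale on which one record is worth one unit. On this scale, $t$ is the distance from probability $0$ to probability $1/2$, and the whole calculation becomes $\lfloor t \rfloor \leq t$.
\end{enumerate}
The complete argument consists of Section~\ref{sec:dp}, Equation~\eqref{eq:alpha}, and the proof of Theorem~\ref{thm:lb}. It relies on no outside result.

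\paragraph{General constraint matrices.}
Changing the weights on the slacks gives the same lower bound for every nonzero matrix and every $\ell_q$-norm (Theorem~\ref{thm:general}). The upper bound is therefore always within a factor of 8 of the best worst-case guarantee when $\delta \leq 1/2$.

\subsection{Additional related research}

\paragraph{Group privacy.}
Comparing databases that are several records apart is a standard route to lower bounds~\citep{HT10,Vadhan17}, and Equation~\eqref{eq:group} below is the usual group privacy inequality in a different variable. The change of variable is also a known idea. \citet[Corollary 4.3]{AV23} show that a hypothesis test is private exactly when a suitable quantile function of its rejection probability changes by at most 1 between neighboring databases. We use an elementary version of this that can be checked in one line. \citet{DVGM22} iterate the privacy inequality from an event of probability zero in their work on partition selection, and \citet{GV16} use coordinate half-spaces in lower bounds for noise-adding mechanisms.

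\paragraph{Truncated Laplace mechanism.}
For a single real-valued query, \citet{GDGK20} truncate Laplace noise at radius $\Delta t$, and \citet{CHM21} shift this noise so that the error has a known sign. The multi-dimensional version of \citet{MSVV21} uses a radius that grows with $m$. We keep their algorithm and the two-part outline of their privacy proof, and add a convexity step which shows that the one-dimensional radius suffices. For $\epsilon = 0$, the analogous mechanism is the multi-dimensional uniform noise of \citet{GV16}.

\paragraph{Private linear programming.}
\citet{HRRU14} and \citet{KMMST24} study private linear programs in which the solution may violate constraints. \citet{BBDH25} guarantee feasibility even when the matrix and the objective are sensitive. To perturb the right-hand side, they use a radius that again grows with $m$.

\section{Differential privacy definition}\label{sec:dp}
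A database is a finite subset of a domain $\cX$ of records. Two databases are \emph{neighbors}, written $D \sim D'$, if their symmetric difference $D \triangle D'$ has one element. Throughout, $\epsilon > 0$ and $\delta \in (0,1]$. A mechanism $\vec{\mu}$ is \emph{$(\epsilon,\delta)$-DP} if
\[\Pr[\vec{\mu}(D) \in V] \leq e^{\epsilon}\Pr[\vec{\mu}(D') \in V] + \delta\]
whenever $D \sim D'$ and $V$ is measurable.

We restate this condition using the strictly increasing function
\[\varphi(y) = \frac{1}{\epsilon}\ln\left(\frac{e^{\epsilon}-1}{\delta}\,y+1\right), \qquad y \geq 0,\]
which satisfies $\varphi(0) = 0$, $\varphi(\delta) = 1$, and $\varphi(1/2) = t$. Replacing $y$ by $e^{\epsilon}y+\delta$ multiplies the argument of the logarithm by $e^{\epsilon}$, so $\varphi(e^{\epsilon}y+\delta) = \varphi(y)+1$. Privacy thus says that adding or removing a record changes $\varphi(\Pr[\vec{\mu}(D) \in V])$ by at most 1. Changing one record at a time gives, for any two databases,
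\begin{equation}\label{eq:group}
\varphi\big(\Pr[\vec{\mu}(D) \in V]\big) \leq \varphi\big(\Pr[\vec{\mu}(D') \in V]\big) + |D \triangle D'|.
\end{equation}

\section{Multi-dimensional optimization}\label{sec:multi}
We consider the problem $\max\{g(\vec{x}) : \A\vec{x} \leq \vec{b}(D)\}$, where $\A \in \R^{m \times n}$ is nonzero and $g$ is $L$-Lipschitz in the norm $\norm{\cdot}_q$. The \emph{sensitivity} of $\vec{b}$ is $\Delta = \sup_{D \sim D'}\norm{\vec{b}(D)-\vec{b}(D')}_1$, which we take to be positive and finite.

Let $p^*$ and $q^*$ denote the exponents dual to $p$ and $q$. Let $U_q$ be the set of vectors $\vec{u} \geq \vec{0}$ in $\R^m$ such that $\norm{\A^{\top}\vec{u}}_{q^*} = 1$ and the support of $\vec{u}$ indexes linearly independent rows of $\A$. Following \citet{Li93} and \citet{MSVV21}, define
\[\alpha_{p,q}(\A) = \sup_{\vec{u} \in U_q}\norm{\vec{u}}_{p^*} \qquad\text{and}\qquad \alpha(\A) = \inf_{p \geq 1}\left\{\alpha_{p,q}(\A)\, m^{1/p}\right\}.\]
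Since $\norm{\vec{u}}_1 \leq m^{1/p}\norm{\vec{u}}_{p^*} \leq m^{1/p}\norm{\vec{u}}_1$ and $m^{1/p} \to 1$ as $p \to \infty$, we have
\begin{equation}\label{eq:alpha}
\alpha(\A) = \sup_{\vec{u} \in U_q}\norm{\vec{u}}_1.
\end{equation}

\paragraph{Upper bound.}
We first record the guarantee against which the lower bound is measured. Nothing in this part is used to prove the lower bound. As in \citet{MSVV21}, the algorithm needs a common feasible point.

\begin{assumption}\label{as:common}
There is a point $\vec{x}_0$ with $\A\vec{x}_0 \leq \vec{b}(D)$ for every database $D$.
\end{assumption}

Given a radius $s$, their algorithm draws $\xi_1,\dots,\xi_m$ independently from the density on $[0,2s]$ proportional to $e^{-\epsilon|y-s|/\Delta}$. It sets $\bar{b}_i = \max\{b(D)_i-\xi_i,\ \inf_{D'} b(D')_i\}$ and returns a maximizer of $g$ subject to $\A\vec{x} \leq \bar{\vec{b}}$. (We assume that the maxima exist and that ties are broken by a fixed measurable rule.) We prove the next two statements in Appendix~\ref{app:proofs}. The second is a classical error bound.

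\begin{theorem}\label{thm:private}
If $s \geq \Delta t$, then releasing $\vec{b}(D)-\vec{\xi}$ is $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{lemma}[\citealp{Hoffman52,Li93}]\label{lem:hoffman}
If $S = \{\vec{x} : \A\vec{x} \leq \vec{c}\}$ is nonempty and $\A\vec{z} \leq \vec{c}+r\vec{1}$ with $r \geq 0$, then $S$ contains a point within $\ell_q$-distance $r\,\alpha(\A)$ of $\vec{z}$.
\end{lemma}

\begin{theorem}\label{thm:ub}
Under Assumption~\ref{as:common}, for any $s \geq \Delta t$, the algorithm is feasible and $(\epsilon,\delta)$-DP, and its loss is at most $2Ls\,\alpha(\A)$ with probability 1.
\end{theorem}

\begin{proof}
The output is a fixed function of $\vec{b}(D)-\vec{\xi}$, so it is private by Theorem~\ref{thm:private}. Since $\A\vec{x}_0 \leq \bar{\vec{b}} \leq \vec{b}(D)$, the tightened region is nonempty and lies inside the true one. A true optimum $\vec{x}^*$ satisfies $\A\vec{x}^* \leq \vec{b}(D) \leq \bar{\vec{b}}+2s\vec{1}$. By Lemma~\ref{lem:hoffman}, the tightened region contains a point within distance $2s\,\alpha(\A)$ of $\vec{x}^*$, and the value of $g$ there is at least $g(\vec{x}^*)-2Ls\,\alpha(\A)$.
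\end{proof}

The choice $s = \frac{\Delta}{\epsilon}\ln\big(\frac{m(e^{\epsilon}-1)}{\delta}+1\big)$ recovers the upper bound of \citet{MSVV21}, and the choice $s = \Delta t$ removes $m$ from the logarithm.

\paragraph{Lower bound.}
We turn to the main theorem.

\begin{theorem}[\citealp{MSVV21}]\label{thm:lb}
Let $\A = \operatorname{diag}(a_1,\dots,a_m)$ with every $a_i > 0$, let $g(\vec{x}) = \sum_{i} x_i$, and let $\Delta > 0$. There is a map $D \mapsto \vec{b}(D) \in \R^m$ of sensitivity exactly $\Delta$ with the following property. For all $\epsilon > 0$ and $\delta \in (0,1/2]$, every feasible $(\epsilon,\delta)$-DP mechanism $\vec{\mu}$, and every database $D$,
\[\max\{g(\vec{x}) : \A\vec{x} \leq \vec{b}(D)\} - \E[g(\vec{\mu}(D))] \geq \frac{\Delta}{4\epsilon}\cdot\inf_{p \geq 1}\left\{\alpha_{p,1}(\A)\,m^{1/p}\right\}\cdot\ln\left(\frac{e^{\epsilon}-1}{2\delta}+1\right).\]
\end{theorem}

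\begin{proof}
Let $\cX$ consist of infinitely many records of each type $i \in [m]$, and let $b(D)_i$ be $-\Delta$ times the number of records of type $i$ in $D$. This map has sensitivity $\Delta$. Fix $\epsilon$, $\delta$, $\vec{\mu}$, and $D$, and let $Y_i = b(D)_i-(\A\vec{\mu}(D))_i \geq 0$ be the slack in constraint $i$. Put $k = \lfloor t \rfloor$. Since $t = \varphi(1/2) \geq \varphi(\delta) = 1$, we have $k \geq t/2$.

Fix $i$, and form $D'$ by adding $k$ records of type $i$ to $D$, so that $b(D')_i = b(D)_i-k\Delta$. The half-space $V = \{\vec{x} : (\A\vec{x})_i > b(D')_i\}$ has probability 0 under $\vec{\mu}(D')$ by feasibility, and it contains $\vec{\mu}(D)$ exactly when $Y_i < k\Delta$. By Equation~\eqref{eq:group},
\[\varphi\big(\Pr[Y_i < k\Delta]\big) \leq \varphi(0)+k \leq t = \varphi(1/2).\]
Hence $Y_i \geq k\Delta$ with probability at least $1/2$, and
\begin{equation}\label{eq:slack}
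\E[Y_i] \geq \frac{k\Delta}{2} \geq \frac{\Delta t}{4}.
\end{equation}

The optimal value is $\sum_i b(D)_i/a_i$, so the expected loss is $\sum_i \E[Y_i]/a_i \geq \frac{\Delta t}{4}\sum_i 1/a_i$. Finally, every $\vec{u} \in U_1$ has $a_iu_i \leq 1$ for all $i$, so $\sum_i 1/a_i \geq \alpha(\A)$ by Equation~\eqref{eq:alpha}.
\end{proof}

The proof also applies to the instance of \citet{MSVV21}, in which databases are indexed by $\vec{d} \in \mathbb{Z}^m$ and $\vec{b} = \Delta\vec{d}$: obtain $D'$ by decreasing $d_i$ by $k$. In fact, Equation~\eqref{eq:slack} uses nothing about $\A$. It holds for constraint $i$ whenever some database $k$ records away from $D$ lowers $b(D)_i$ by $k\Delta$. This gives the following extension, in which the hard instance also satisfies Assumption~\ref{as:common}.

\begin{theorem}\label{thm:general}
Let $\A \in \R^{m \times n}$ be nonzero, and let $q \in [1,\infty]$, $\Delta > 0$, $\epsilon > 0$, and $\delta \in (0,1/2]$. There are a linear function $g$ that is $1$-Lipschitz in $\norm{\cdot}_q$, a map $\vec{b}$ of sensitivity $\Delta$ satisfying Assumption~\ref{as:common}, and a database on which every feasible $(\epsilon,\delta)$-DP mechanism has expected loss at least $\alpha(\A)\Delta t/4$.
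\end{theorem}

\begin{proof}
The set $U_q$ is a nonempty finite union of compact sets, one for each independent set of rows. So some $\vec{u} \in U_q$ has $\norm{\vec{u}}_1 = \alpha(\A)$. Let $I$ be its support, and let $g(\vec{x}) = \langle\vec{u},\A\vec{x}\rangle$, which is $1$-Lipschitz by H\"older's inequality. Put $k = \lfloor t \rfloor$. The rows indexed by $I$ are independent, so there is a point $\vec{z}$ with $(\A\vec{z})_i = k\Delta$ for all $i \in I$.

Let $\cX$ consist of $k$ records of each type $i \in I$. For $i \in I$, let $b(D)_i$ be $\Delta$ times the number of records of type $i$ in $D$. For $i \notin I$, let $b(D)_i = \norm{\A\vec{z}}_{\infty}$. The sensitivity is $\Delta$, and the origin is always feasible.

On the database $D = \cX$, the point $\vec{z}$ is feasible and makes every constraint in $I$ tight. It is therefore optimal, and the loss equals $\sum_{i \in I}u_iY_i$, where $Y_i$ is again the slack. Deleting the $k$ records of type $i$ lowers $b(D)_i$ by $k\Delta$, so Equation~\eqref{eq:slack} holds for each $i \in I$. The expected loss is thus at least $\norm{\vec{u}}_1\Delta t/4$.
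\end{proof}

\section{Conclusions}
We gave a short proof of the lower bound of \citet{MSVV21}. An event that is impossible on one database has probability at most $1/2$ on any database within $t$ records of it, and so each constraint must leave expected slack at least $\Delta t/4$. For every nonzero matrix and every $\delta \leq 1/2$, Theorems~\ref{thm:ub} and~\ref{thm:general} place the best worst-case expected loss under Assumption~\ref{as:common} between $\frac{1}{4}$ and $2$ times $L\,\alpha(\A)\Delta t$. We have not tried to optimize these constants. It would be interesting to know whether an equally short argument gives tight bounds when the matrix is also sensitive.

\begin{thebibliography}{99}

\bibitem[Awan and Vadhan(2023)]{AV23}
Jordan Awan and Salil Vadhan.
Canonical noise distributions and private hypothesis tests.
\emph{Annals of Statistics}, 2023. arXiv:2108.04303.

\bibitem[Benvenuti et~al.(2025)]{BBDH25}
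Alexander Benvenuti, Brendan Bialy, Miriam Dennis, and Matthew Hale.
Differentially private linear programming: Reduced sub-optimality and guaranteed constraint satisfaction.
arXiv:2501.19315, 2025.

\bibitem[Case et~al.(2021)]{CHM21}
Benjamin~M. Case, James Honaker, and Mahnush Movahedi.
The privacy-preserving padding problem: Non-negative mechanisms for conservative answers with differential privacy.
arXiv:2110.08177, 2021.

\bibitem[Desfontaines et~al.(2022)]{DVGM22}
Damien Desfontaines, James Voss, Bryant Gipson, and Chinmoy Mandayam.
Differentially private partition selection.
\emph{Proceedings on Privacy Enhancing Technologies}, 2022.

\bibitem[Dwork et~al.(2006)]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference (TCC)}, 2006.

\bibitem[Geng and Viswanath(2016)]{GV16}
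Quan Geng and Pramod Viswanath.
Optimal noise adding mechanisms for approximate differential privacy.
\emph{IEEE Transactions on Information Theory}, 2016. arXiv:1305.1330.

\bibitem[Geng et~al.(2020)]{GDGK20}
Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar.
Tight analysis of privacy and utility tradeoff in approximate differential privacy.
In \emph{International Conference on Artificial Intelligence and Statistics (AISTATS)}, 2020. arXiv:1810.00877.

\bibitem[Hardt and Talwar(2010)]{HT10}
Moritz Hardt and Kunal Talwar.
On the geometry of differential privacy.
In \emph{Symposium on Theory of Computing (STOC)}, 2010.

\bibitem[Hoffman(1952)]{Hoffman52}
Alan~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Hsu et~al.(2014)]{HRRU14}
Justin Hsu, Aaron Roth, Tim Roughgarden, and Jonathan Ullman.
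Privately solving linear programs.
In \emph{International Colloquium on Automata, Languages, and Programming (ICALP)}, 2014. arXiv:1402.3631.

\bibitem[Kaplan et~al.(2024)]{KMMST24}
Haim Kaplan, Yishay Mansour, Shay Moran, Uri Stemmer, and Nitzan Tur.
On differentially private linear algebra.
arXiv:2411.03087, 2024.

\bibitem[Li(1993)]{Li93}
Wu Li.
The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program.
\emph{Linear Algebra and its Applications}, 187:15--40, 1993.

\bibitem[Mu\~noz Medina et~al.(2021)]{MSVV21}
Andr\'es Mu\~noz Medina, Umar Syed, Sergei Vassilvitskii, and Ellen Vitercik.
Private optimization without constraint violations.
In \emph{International Conference on Artificial Intelligence and Statistics (AISTATS)}, 2021. arXiv:2007.01181.

\bibitem[Vadhan(2017)]{Vadhan17}
Salil Vadhan.
The complexity of differential privacy.
In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

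\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:multi} about the upper bound}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
The density of $\xi_i$ has normalizing constant $Z = \frac{2\Delta}{\epsilon}(1-e^{-\epsilon s/\Delta})$. For $\theta \in [0,1]$,
\begin{equation}\label{eq:tail}
\Pr[\xi_i < \theta\Delta] \leq \frac{1}{Z}\int_0^{\theta\Delta}e^{\epsilon(y-s)/\Delta}\,dy = \frac{e^{\epsilon\theta}-1}{2(e^{\epsilon s/\Delta}-1)} \leq \delta\cdot\frac{e^{\epsilon\theta}-1}{e^{\epsilon}-1} \leq \theta\delta.
\end{equation}
The second inequality uses $s \geq \Delta t$, and the third uses the convexity of $\theta \mapsto e^{\epsilon\theta}$. By symmetry, $\Pr[\xi_i > 2s-\theta\Delta] \leq \theta\delta$ as well.

Let $D \sim D'$, let $\vec{v} = \vec{b}(D)-\vec{b}(D')$, and let $B = \vec{b}(D')-[0,2s]^m$ be the support of $\vec{b}(D')-\vec{\xi}$. The vector $\vec{b}(D)-\vec{\xi}$ lies outside $B$ only if $\xi_i-v_i \notin [0,2s]$ for some $i$. This event is $\{\xi_i < v_i\}$ when $v_i \geq 0$, and $\{\xi_i > 2s-|v_i|\}$ otherwise. Applying Equation~\eqref{eq:tail} with $\theta = |v_i|/\Delta$ gives
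\[\Pr[\vec{b}(D)-\vec{\xi} \notin B] \leq \sum_{i=1}^m\frac{|v_i|}{\Delta}\,\delta \leq \delta.\]

The density of $\vec{b}(D)-\vec{\xi}$ at a point $\vec{y}$ of its support is $Z^{-m}\exp(-\epsilon\norm{\vec{b}(D)-s\vec{1}-\vec{y}}_1/\Delta)$, and it is zero elsewhere. By the triangle inequality, on $B$ this density is at most $e^{\epsilon\norm{\vec{v}}_1/\Delta} \leq e^{\epsilon}$ times the density of $\vec{b}(D')-\vec{\xi}$. Splitting any measurable set $V$ into $V \cap B$ and $V \setminus B$, we conclude that $\Pr[\vec{b}(D)-\vec{\xi} \in V] \leq e^{\epsilon}\Pr[\vec{b}(D')-\vec{\xi} \in V]+\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoffman}]
This is the standard duality argument. Let $\rho$ be the $\ell_q$-distance from $\vec{z}$ to $S$, which is attained because $S$ is closed. We may assume $\rho > 0$. Separating $S$ from the open ball of radius $\rho$ around $\vec{z}$ gives a vector $\vec{w}$ with $\norm{\vec{w}}_{q^*} = 1$ such that $\langle\vec{w},\vec{x}\rangle \leq \langle\vec{w},\vec{z}\rangle-\rho$ for all $\vec{x} \in S$.

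By linear programming duality, the program $\min\{\langle\vec{u},\vec{c}\rangle : \A^{\top}\vec{u} = \vec{w},\ \vec{u} \geq \vec{0}\}$ has a finite value that is at most $\langle\vec{w},\vec{z}\rangle-\rho$. A basic optimal solution $\vec{u}$ is supported on linearly independent rows of $\A$, so $\vec{u} \in U_q$. By Equation~\eqref{eq:alpha},
\[\rho \leq \langle\vec{w},\vec{z}\rangle-\langle\vec{u},\vec{c}\rangle = \langle\vec{u},\A\vec{z}-\vec{c}\rangle \leq r\norm{\vec{u}}_1 \leq r\,\alpha(\A).\qedhere\]
\end{proof}

\end{document}
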